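\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sR}{\mathsf{R}}

\begin{document}
\title{Can an Algorithm Tell When Coding Alone Ensures Individual Secrecy?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two independent messages sent over a broadcast channel can hide each other from an eavesdropper, so an error-correcting code with a deterministic encoder may be individually secret. We ask on which two-receiver discrete memoryless channels this is possible at some positive rates, and we prove that the question is undecidable. From a Turing machine we construct a channel with finite alphabets and rational transition probabilities. If the machine halts, deterministic codes carry more than one bit per channel use to each receiver, and the leakage of each message vanishes. If it does not halt, deterministic codes achieve no nonzero rate pair, even under weak individual secrecy. In these channels both receivers are more capable than the eavesdropper. Under the stronger assumption that both are less noisy, we give a single-letter necessary and sufficient condition.
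\end{abstract}

\section{Introduction}

\subsection{Background}

The wiretap codes of Wyner~\cite{Wyner} and of Csisz\'ar and K\"orner~\cite{CK} protect a message by mixing it with random bits generated at the encoder. Carleial and Hellman~\cite{CH} observed that other data can take the place of these bits when each piece of data only has to be secret on its own. Chen et al.~\cite{Chen} and Mansour et al.~\cite{Mansour} developed this requirement, called individual secrecy, for the broadcast channel with an external eavesdropper. They found capacity regions for several ordered classes of channels, with randomized encoders. For a single confidential message, Watanabe and Oohama~\cite{WO} determined how far a non-confidential message can replace the random bits.

Tan, Ong and Asadi~\cite{TOA} asked whether individual secrecy can come from an error-correcting code alone. In their model the codeword is a function of the two messages. They argued that the covering indices of Marton's code~\cite{Marton79} can then serve as Wyner's random bits, provided that the channel satisfies additional conditions. This leads to a basic question: which channels allow \emph{some} deterministic code to be individually secret at \emph{some} positive rates?

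For randomized encoders the answer is simple. By~\cite{CK} and time sharing, both rates can be positive exactly when the eavesdropper is less noisy than neither receiver. The less noisy order is a concavity condition on a difference of mutual informations~\cite{vanDijk}. Up to a constant factor, the Hessian of this difference is a rational function of the input distribution. Tarski's procedure~\cite{Tarski} therefore decides the question for every channel with rational transition probabilities.

Questions about the largest rates are known to be much harder. Marton's region is not always the capacity region~\cite{HLL}, and the characterization of Salek and Smith~\cite{SS} uses auxiliary alphabets of unbounded size. Solvability of general coding networks is undecidable~\cite{Li}. Closest to our method, Wydaeghe~\cite{Wyd} uses $\mathsf{MIP}^*=\mathsf{RE}$~\cite{MIP} to prove that the capacity of Gaussian relay networks is uncomputable, by showing that nearly optimal codes must solve a system of matrix constraints. That paper also reviews recent uncomputability results for discrete relay and interference channels. In these channel models it remains easy to tell whether a positive rate is possible.

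\subsection{Contributions}

We prove that no algorithm can tell whether deterministic codes achieve positive individually secret rates on a given two-receiver channel with finite alphabets and rational transition probabilities (Theorem~\ref{thm:main}). This holds under the promise that either no nonzero rate pair is achievable or both rates can exceed one bit. It also holds when both receivers are promised to be more capable than the eavesdropper. The alphabets are part of the input and are not bounded. We know of no earlier classical memoryless model with a fixed number of terminals in which the existence of a positive vanishing-error rate is undecidable.

If both receivers are less noisy than the eavesdropper, the question has a single-letter answer (Theorem~\ref{thm:ln}). For a common input distribution, with time sharing allowed, each receiver must get a positive amount of information that is at least twice the eavesdropper's. This part uses standard arguments from~\cite{Chen,WO,CEG}. Together, the two theorems place the difficulty between two neighboring classical channel orders.

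The undecidable problem that we start from is the subgroup test problem of Bowen, Chapman, Lubotzky and Vidick~\cite{BCLV,BCV}. Our work is to turn a subgroup test into an inequality between three mutual informations that has \emph{no term proportional to the block length}. Such an inequality can exclude arbitrarily small rates, which a bound on the value of a capacity does not do.

\subsection{Paper Organization}

Section~\ref{sec:model} defines the model. Section~\ref{sec:main} gives the construction and states the results, and Section~\ref{sec:disc} discusses them. All proofs are in the appendices.

\section{System Model}\label{sec:model}

Logarithms are to base two, $[n]=\{1,\dots,n\}$, and $X^n=(X_1,\dots,X_n)$. The sum of the singular values of a matrix $A$ is $\|A\|_*$.

We consider a memoryless channel $p(y_1,y_2,z|x)$ with finite alphabets and no feedback. Receiver $k\in\{1,2\}$ observes $Y_k$, and the eavesdropper observes $Z$. The channel is \emph{rational} if all its transition probabilities are rational. We use the deterministic codes of~\cite[Definition~1]{TOA}.

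\begin{definition}
A code of length $n$ has independent messages $M_1,M_2$, uniform on finite sets $\mathcal M_1,\mathcal M_2$, an encoding function $X^n=f(M_1,M_2)$, and for each $k$ a decoder that estimates $M_k$ from $Y_k^n$. A sequence of codes \emph{achieves} $(R_1,R_2)$ if, for $k=1,2$, the error probability of decoder $k$ tends to zero,
\[
\tfrac1n\log|\mathcal M_k|\to R_k,\qquad\text{and}\qquad \tfrac1n I(M_k;Z^n)\to0 .
\]
The set of achievable pairs is $\mathcal R$. We say that \emph{coding alone ensures individual secrecy} if $\mathcal R$ contains a pair with $R_1,R_2>0$.
\end{definition}

This is weak secrecy. The secrecy is \emph{strong} if $I(M_k;Z^n)\to0$ for both $k$.

Receiver $k$ is \emph{more capable} than the eavesdropper if $I(X;Y_k)\ge I(X;Z)$ for all $p(x)$. It is \emph{less noisy} if $I(W;Y_k)\ge I(W;Z)$ for all $p(w,x)$. The second property implies the first, and each passes to $n$ uses of the channel with arbitrary input distributions~\cite{KM,CK}.

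\section{Bridging Individual Secrecy and the Halting Problem}\label{sec:main}

\subsection{Brief Review of the Tools}

A \emph{test} consists of a free group of finite positive rank, a finite set $\mathcal W_0$ of its elements, and a family $\mathcal A$ of subsets of $\mathcal W_0$. An action of the group on $[n]$ is a choice of one permutation for each generator. A point $i\in[n]$ \emph{passes} if $\{w\in\mathcal W_0: w\cdot i=i\}\in\mathcal A$, and \emph{fails} otherwise.

\begin{fact}[{\cite[Theorems 7.3 and 7.4]{BCLV}, \cite{BCV}}]\label{f:test}
From a Turing machine one can compute a test and a rational $\rho>0$ with the following properties. If the machine halts, some action on some $[n]$ has no failing point. Otherwise every action on every $[n]$ has at least $\rho n$ failing points.
\end{fact}

In~\cite{BCLV} a test is a probability distribution on finitely many conditions of this kind. We take the conjunction of those with positive probability, which preserves both properties. We also use four analytic facts.

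\begin{fact}[\cite{PP,RPD}]\label{f:hess}
Let $V$ be a finitely supported random vector, and let $J=\Theta^{1/2}V+N$ with $N$ independent and standard Gaussian. Then $I(V;J)$ is twice differentiable in the positive definite matrix $\Theta$. Its second derivative in a symmetric direction $\Delta$ is $-\frac{\log e}{2}\E\tr(\Delta\Sigma\Delta\Sigma)\le0$, where $\Sigma$ is the conditional covariance matrix of $V$ given $J$.
\end{fact}

\begin{fact}[\cite{Cohen,PW}]\label{f:contr}
If the output distributions of any two inputs of a channel are within total variation distance $\eta$, then the channel multiplies relative entropy by at most $\eta$. In particular, the mutual information across it is at most $\eta$ times the input entropy.
\end{fact}

\begin{fact}[\cite{Marton86}]\label{f:marton}
A random vector in $\{\pm1\}^t$ with entropy at least $t-d$ can be coupled with a uniform vector so that the expected Hamming distance is at most $\sqrt{td/2}$.
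\end{fact}

\begin{fact}[\cite{FKN}]\label{f:fkn}
There is an absolute constant $K_0$ such that a $\{\pm1\}$-valued function of independent uniform signs that is within $L^2$ distance $d$ of an affine function is within distance $K_0d$ of $\pm1$ or of plus or minus one of the signs.
\end{fact}

\subsection{A Factor-Two Condition}

Each message has to supply enough randomness to cover what the eavesdropper learns. It also has to fit within its receiver's advantage over the eavesdropper. Part (a) of the next lemma records these two requirements, in the manner of~\cite{WO}. Part (b) is the deterministic case of the primitive scheme of~\cite{Chen}, with time sharing.

\begin{lemma}\label{lem:op}
(a) Let both receivers be more capable than the eavesdropper. Every sequence of codes achieving $(R_1,R_2)$ satisfies, for $k=1,2$,
\begin{equation}\label{eq:op}
I(X^n;Z^n)-o(n)\le nR_k\le I(X^n;Y_k^n)-I(X^n;Z^n)+o(n).
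\end{equation}
(b) For every channel and every $p(w,x)$ on finite alphabets, $(R,R)\in\mathcal R$ if
\[
I(X;Z|W)\le R\le\tfrac12\min_k I(X;Y_k|W).
\]
If both inequalities are strict, $(R,R)$ is achievable with strong secrecy.
\end{lemma}

\begin{theorem}\label{thm:ln}
Let both receivers be less noisy than the eavesdropper. Then coding alone ensures individual secrecy if and only if some $p(w,x)$, with $W$ taking at most four values, satisfies
\[
I(X;Y_k|W)\ge2I(X;Z|W)\quad\text{and}\quad I(X;Y_k|W)>0,\qquad k=1,2 .
\]
\end{theorem}

\begin{IEEEproof}[Proofs of Lemma~\ref{lem:op} and Theorem~\ref{thm:ln}]
See Appendix~\ref{app:op}.
\end{IEEEproof}

\subsection{Intuition and Obstacles}

By Lemma~\ref{lem:op}, we want a channel on which some block distribution gives both receivers more than twice the eavesdropper's information exactly when a test can be passed at every point.

We use the $n$ channel uses as the points. Each input contains two fresh bits, together with bits that are meant to be copies of the fresh bits sent at other times. The pattern of copying describes the permutations. Receiver~1 sees the fresh bits, and receiver~2 sees all the bits through a Gaussian channel. The eavesdropper's signal-to-noise matrix lies between that of receiver~2 and one that measures only the fresh bits. By Fact~\ref{f:hess}, mutual information is concave along this segment. We choose the matrices so that it is affine for a correct pattern of copies, and so that near equality forces a nearly correct pattern.

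The main obstacle is that a code of small rate can keep almost all its inputs constant. It can then use a small fragment of a pattern, such as one fresh bit and its copies, and fragments may exist even when the test cannot be passed. We therefore add a mask to each input. A nearly uniform mask gives the eavesdropper a fixed extra amount of information, whatever the bits are. Without such a mask the bits themselves leak. Every channel use that takes a real part in the pattern then has a fixed cost, which only an almost complete pattern can repay. The mask also makes both receivers more capable than the eavesdropper.

\subsection{A Ball Placement Problem}

Fix a test. From now on $K$ denotes positive constants that can be computed from the test and may change from line to line.

Let $\mathcal W$ be the smallest word-length ball of positive radius about the identity $1$ that contains $\mathcal W_0$. A \emph{color} is a map $c:\mathcal W\to[|\mathcal W|]$ such that $\{w\in\mathcal W_0:c(w)=c(1)\}\in\mathcal A$. Let $\mathcal C$ be the set of colors. The set of \emph{roles} is $\mathcal P=\mathcal W\times\{\sL,\sR\}$, and $m=|\mathcal P|\ge6$. The second component of a role is its \emph{side}. The roles $(1,\sL)$ and $(1,\sR)$ are the \emph{anchors}; they will carry the fresh bits.

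A \emph{rule} is a tuple $(u,v,\mathcal C';u',\mathcal C'')$ with $u,v,u'\in\mathcal W$ and $\mathcal C',\mathcal C''\subseteq\mathcal C$. It is meant to match the pair of roles $(u,\sL),(v,\sR)$ at colors in $\mathcal C'$ with the pair $(u',\sL),(1,\sR)$ at colors in $\mathcal C''$. We use these rules:
\begin{itemize}
\item[R1.] $(w,w,\{c:c(w)=t\};\,1,\{c:c(1)=t\})$, for $w\in\mathcal W$ and $t\in[|\mathcal W|]$;
\item[R2.] $(wg,g,\mathcal C;\,w,\mathcal C)$, for $g$ a generator or its inverse and $w,wg\in\mathcal W$;
\item[R3.] $(w,1,\{c:c(w)=c(1)\};\,1,\{c:c(w)=c(1)\})$, for $w\in\mathcal W_0$.
\end{itemize}
Number the rules by $j=1,2,\dots$ and the roles by $p=1,\dots,m$. Put $\Lambda=4\sum_j3^j$, $r=2m\Lambda$ and $\nu_p=r^{m+1}+r^p$. Let $E_{u,v}$ be the symmetric $\mathcal P\times\mathcal P$ matrix with ones in position $((u,\sL),(v,\sR))$ and its transpose, and zeros elsewhere. For each color define
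\begin{equation}\label{eq:Q}
Q_c=\operatorname{diag}(\nu_p)+\sum_j3^j\Big(\mathbf 1\{c\in\mathcal C'_j\}E_{u_j,v_j}-\mathbf 1\{c\in\mathcal C''_j\}E_{u'_j,1}\Big).
\end{equation}
The absolute values of its off-diagonal entries sum to at most $\Lambda$, so $Q_c\succeq I$. Let $Q_0$ be the diagonal matrix with entry $\sum_{w}\nu_{(w,s)}$ at the anchor $(1,s)$, for $s\in\{\sL,\sR\}$, and zeros elsewhere.

Consider $n$ sites, each with one ball per role, and $2n$ bins $b\in[n]\times\{\sL,\sR\}$. Each ball is either discarded or put into a bin with a sign. Formally, let $e_b$ be the standard basis of $\mathbb R^{2n}$. A \emph{placement} consists of colors $c_1,\dots,c_n$ and vectors $a_{ip}\in\{0\}\cup\{\pm e_b\}_b$, for $i\in[n]$ and $p\in\mathcal P$, with $a_{i,(1,s)}=e_{(i,s)}$. Its \emph{imbalance} is the integer matrix
\begin{equation}\label{eq:A}
A(a)=\sum_{i=1}^n\sum_{p,p'}(Q_{c_i}-Q_0)(p,p')\,a_{ip}a_{ip'}^{\top}.
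\end{equation}

\begin{lemma}\label{lem:place}
(a) If an action on $[n]$ has no failing point, there is a placement on $n$ sites with no discarded ball and with $A(a)=0$.

(b) For every placement on $n$ sites, some action on $[n]$ has at most $K\|A(a)\|_*$ failing points.
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:place}]
See Appendix~\ref{app:place}.
\end{IEEEproof}

We may assume that $\mathcal C\ne\emptyset$. Otherwise the machine does not halt, by part (a), and we replace the test by $\mathcal W_0=\{g,g^2\}$, $\mathcal A=\{\{g\}\}$. This test has colors, and every point fails it.

\subsection{From Placements to Mutual Information}

Fix colors $c^n$. Let $V^n$ have an arbitrary distribution with $V_i\in\{\pm1\}^{\mathcal P}$, and let $B_i\in\{\pm1\}^2$ be the anchor coordinates of $V_i$. Let $\Delta$ be the block diagonal matrix with blocks $Q_{c_i}-Q_0$.

\begin{lemma}\label{lem:round}
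Let $\Sigma$ be the covariance matrix of $V^n$, and let $0<\kappa\le1$. If $2n-H(B^n)\le\kappa n$ and $\tr(\Delta\Sigma\Delta\Sigma)\le\kappa n$, then some placement with colors $c^n$ has $\|A(a)\|_*\le K\kappa^{1/8}n$.
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:round}]
See Appendix~\ref{app:round}.
\end{IEEEproof}

\begin{lemma}\label{lem:core}
Given the test and $\rho$ of Fact~\ref{f:test} and a rational $\lambda\in(0,\frac12]$, one can compute rationals $\iota\in[0,\lambda]$ and $\delta\in(0,\lambda]$, and two rational channels with input $(c,v)\in\mathcal C\times\{\pm1\}^{\mathcal P}$ and finite-valued outputs $F$ and $G$, with the following properties. For each fixed color, both channels satisfy the hypothesis of Fact~\ref{f:contr} with $\eta=\lambda$. Moreover:

(a) If the machine halts, there are $n$, $c^n$ and a distribution of $V^n$ with
\[
H(B^n)=2n,\qquad I(V^n;F^n)\ge n(\iota-\delta),\qquad I(V^n;G^n)\le n(\iota+\delta).
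\]

(b) If it does not halt, then for all $n$, $c^n$ and distributions of $V^n$,
\begin{equation}\label{eq:core}
\Phi:=\lambda H(B^n)+(1-\lambda)I(V^n;F^n)-2I(V^n;G^n)\le\sum_{i=1}^n\min\{\Phi_0,\,2\lambda H(V_i)\},
\end{equation}
where $\Phi_0=2\lambda-(1+\lambda)\iota-5\delta$.
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:core}]
See Appendix~\ref{app:core}.
\end{IEEEproof}

\subsection{The Broadcast Channel and the Main Result}

Put $q=4^m$ and $\lambda=q^{-31}$, and take $\iota,\delta,F,G$ from Lemma~\ref{lem:core}. Define rationals $\alpha,\beta$ by
\begin{equation}\label{eq:ab}
4m\alpha=\iota+4\delta,\qquad 2m(1+\alpha)\beta=2-\iota+\delta .
\end{equation}
Since $m\ge6$, we have $0<\alpha\le\lambda/4$ and $0<\beta\le1/4$. Identify $\{\pm1\}^{\mathcal P}$ with a subset of $\mathbb F_q^2$ by any injection, and fix $q+1$ pairwise nonproportional nonzero linear functionals on $\mathbb F_q^2$.

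The channel input is $X=(C,V,U)$, where $C\in\mathcal C$, $V\in\{\pm1\}^{\mathcal P}$, and $U\in\mathbb F_q^2$ is the mask. The channel draws a uniform $S\in\{0,1\}$ and a uniformly chosen one of the functionals, $\ell$. Write $[\,\cdot\,]_\alpha$ for erasure with probability $\alpha$, and set
\[
T=U+SV,\qquad O=(S,\ell,[\ell(T)]_\alpha).
\]
The three outputs are
\begin{equation}\label{eq:chan}
Y_1=(C,O,[T]_\beta,B),\qquad Y_2=(C,O,T,F),\qquad Z=(C,O,G).
\end{equation}
All random choices made by the channel are independent. The next lemma expresses the fixed cost described above.

\begin{lemma}\label{lem:mask}
For every distribution of $(V,U)$, the quantity $h=H(T|S)$ satisfies $H(V)\le2h$, $H(T|O)\ge h/(q+1)$, $I(V,U;O)+H(T|O)=h$, and
\begin{equation}\label{eq:mask}
I(V,U;O)-(1-\lambda\beta)H(T|O)\ge\min\{\Phi_0,\,2\lambda H(V)\}+\frac{\delta}{4m}\,h .
\end{equation}
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:mask}]
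See Appendix~\ref{app:mask}.
\end{IEEEproof}

\begin{theorem}\label{thm:main}
There is an algorithm that maps each Turing machine to a rational two-receiver broadcast channel with an eavesdropper, and to a rational $R>1$, such that both receivers are more capable than the eavesdropper and the following hold.
\begin{itemize}
\item[(a)] If the machine halts, then $(R,R)$ is achievable by deterministic codes with strong individual secrecy.
\item[(b)] If the machine does not halt, then $\mathcal R=\{(0,0)\}$.
\end{itemize}
Hence it is undecidable whether coding alone ensures individual secrecy on a given rational channel, under either weak or strong secrecy.
\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
See Appendix~\ref{app:main}.
\end{IEEEproof}

\begin{remark}
The proof shows that $I(X;Y_k)>I(X;Z)$ for the uniform input, whether or not the machine halts. A randomized encoder therefore achieves positive individually secret rates on every one of these channels.
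\end{remark}

\begin{remark}
The failure in case (b) is quantitative. Consider reliable codes of rates $(R_1,R_2)$ that use local random bits at rate at most $R_0$ and have leakage rates at most $\tau_1,\tau_2$. The proof of Lemma~\ref{lem:op}(a) then gives $I(X^n;Y_k^n)\ge2I(X^n;Z^n)-n(R_0+\tau_1+\tau_2)-o(n)$. With \eqref{eq:final} below and Fano's inequality, this yields
\[
R_0+\tau_1+\tau_2\ge\frac{\delta}{12m}\max\{R_1,R_2\}.
\]
\end{remark}

\section{Discussion and Conclusion}\label{sec:disc}

Tan et al.~\cite{TOA} noted that secrecy from an error-correcting code alone comes with stricter conditions on the channel. For less noisy receivers, Theorem~\ref{thm:ln} gives these conditions exactly. For more capable receivers, and hence in general, Theorem~\ref{thm:main} shows that no sufficient condition that an algorithm can check is also necessary. This applies to any such condition derived from Marton coding or from an extension of it. Because the two cases have rates zero and more than one, no algorithm approximates the largest symmetric rate in $\mathcal R$ within any fixed factor, or within half a bit.

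The code in the halting case is a plain random code over blocks of input symbols, and both receivers decode both messages. It uses no binning and no dummy message. The undecidability lies entirely in whether a suitable distribution on blocks exists.

The alphabets in our construction grow with the machine. We do not settle the problem for alphabets of a fixed size, or for Gaussian channels under a power constraint.

\appendices

\section{}\label{app:op}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:op}]
(a) By symmetry take $k=1$. Since the encoder is deterministic,
\[
I(X^n;Z^n)=I(M_1,M_2;Z^n)\le I(M_2;Z^n)+H(M_1)=nR_1+o(n).
\]
Fano's inequality and secrecy give
\begin{align*}
nR_1&\le I(M_1;Y_1^n)-I(M_1;Z^n)+o(n)\\
&=I(X^n;Y_1^n)-I(X^n;Z^n)-\big[I(X^n;Y_1^n|M_1)-I(X^n;Z^n|M_1)\big]+o(n).
\end{align*}
The bracket is nonnegative because the more capable order holds for $n$ channel uses.

(b) Assume $R>0$, and take $0<R'\le R$ with $2R'<\min_kI(X;Y_k|W)$. Draw $W^n$ i.i.d.\ as part of the codebook. Give each message $\lceil2^{nR'}\rceil$ values, and draw one codeword for each message pair independently from $\prod_ip(x_i|W_i)$. By the channel coding theorem, both receivers decode the pair with vanishing average error probability.

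For the leakage we use the usual resolvability bound~\cite{HK}. For a fixed codebook, $I(M_k;Z^n)$ is at most the average of $D(P_{Z^n|M_k}\|\prod_ip(z_i|W_i))$. Apply Jensen's inequality to the codewords that were not sent. This bounds the mean leakage over codebooks by
\[
\E\log\big(1+2^{\Xi-nR'}\big),\qquad \Xi=\sum_{i=1}^n\log\frac{p(Z_i|X_i)}{p(Z_i|W_i)} .
\]
The terms of $\Xi$ are i.i.d.\ and bounded, with mean $I(X;Z|W)$. By Hoeffding's inequality, the bound tends to zero if $R'>I(X;Z|W)$, and in every case it is at most $n(R-R')+o(n)$. By Markov's inequality, some codebook has total error probability and both leakages at most four times their means. If the inequalities in the lemma are strict, take $R'=R$. Otherwise let $R'$ increase to $R$ sufficiently slowly with $n$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:ln}]
Sufficiency is Lemma~\ref{lem:op}(b) with $R=\frac12\min_kI(X;Y_k|W)$.

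For necessity, take codes achieving $R_1,R_2>0$. The less noisy order for $i-1$ uses gives $I(Y_{ki};Y_k^{i-1})\ge I(Y_{ki};Z^{i-1})$. Hence
\[
I(X^n;Y_k^n)\le\sum_iI(X_i;Y_{ki}|Z^{i-1}),\qquad I(X^n;Z^n)=\sum_iI(X_i;Z_i|Z^{i-1}).
\]
Let $W=(i,Z^{i-1})$ and $X=X_i$, with $i$ uniform on $[n]$. Then \eqref{eq:op} gives
\[
I(X;Z|W)-o(1)\le R_k\le I(X;Y_k|W)-I(X;Z|W)+o(1).
\]
The triple of conditional informations lies in the convex hull of the compact set of triples $(I(X;Y_1),I(X;Y_2),I(X;Z))$. Pass to a limit point and represent it with four values of $W$ by Carath\'eodory's theorem.
\end{IEEEproof}

\section{}\label{app:place}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:place}]
(a) Join $i$ to $w\cdot i$ whenever $w\in\mathcal W$ and $w\cdot i\ne i$. Since $\mathcal W$ is symmetric and contains $1$, this graph has degrees less than $|\mathcal W|$. It therefore has a proper coloring $\chi:[n]\to[|\mathcal W|]$. Set
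\[
c_i(w)=\chi(w\cdot i),\qquad a_{i,(w,s)}=e_{(w\cdot i,s)}.
\]
Then $c_i(w)=c_i(1)$ exactly when $w\cdot i=i$, so each $c_i$ is a color. Each bin holds one ball of each role of its side, so the diagonal part of \eqref{eq:Q} cancels $Q_0$ in \eqref{eq:A}. For each of the rules R1--R3,
\[
\{(u\cdot i,\,v\cdot i):c_i\in\mathcal C'\}=\{(u'\cdot i',\,i'):c_{i'}\in\mathcal C''\},
\]
as is seen by putting $i'=v\cdot i$. Thus the two terms of each rule cancel as well.

(b) \textbf{Good bins.} Write $A=A(a)$. Choose a maximal set of nonzero entries of $A$ with no two in the same row or column. Pairing $A$ with a signed partial permutation matrix shows that this set has at most $\|A\|_*$ members. Call a bin \emph{good} if it indexes neither the row nor the column of a chosen entry. At most $2\|A\|_*$ bins are not good. By maximality, $A(b,b')=0$ whenever $b$ and $b'$ are good.

Let $b$ be a good bin of side $s$. Suppose that it holds $n_p$ balls of role $p$, and $t=\sum_pn_p$ balls in all. The equation $A(b,b)=0$ reads
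\[
\sum_p\nu_pn_p+z=\sum_w\nu_{(w,s)},
\]
where the integer $z$ comes from off-diagonal entries of the matrices $Q_{c_i}$ and satisfies $|z|\le\Lambda t$. The left side is at least $tr^{m+1}$ and the right side is at most $mr^{m+1}$, so $t\le m$. Now rewrite the equation as
\[
z+\sum_pr^p\big(n_p-\mathbf 1\{p\text{ has side }s\}\big)+r^{m+1}(t-m/2)=0 .
\]
The coefficient of each power of $r$ is an integer of absolute value less than $r$, so all coefficients vanish. Hence $b$ holds exactly one ball of each role of side $s$, and no other ball.

\textbf{Good sites.} Call a site \emph{good} if all its balls are in good bins. For each role, at least $n-2\|A\|_*$ balls are in good bins. Hence at most $2m\|A\|_*$ sites are not good. If the ball of role $(w,s)$ from site $i$ is in a good bin, denote that bin by $(\pi_{w,s}(i),s)$. Each partial map $\pi_{w,s}$ is injective.

For good bins $b$ of side $\sL$ and $b'$ of side $\sR$, we have
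\[
0=A(b,b')=\sum_j3^j(x_j-y_j),\qquad x_j,y_j\in\{0,\pm1\}.
\]
Here $x_j\ne0$ exactly when some site with color in $\mathcal C'_j$ has its $(u_j,\sL)$ ball in $b$ and its $(v_j,\sR)$ ball in $b'$. Similarly, $y_j$ refers to $\mathcal C_j''$ and the roles $(u'_j,\sL),(1,\sR)$. Since $|x_j-y_j|<3$, we get $x_j=y_j$ for every $j$. The bin of an anchor ball identifies its site. Therefore, for every good site $i$ and every rule with $c_i\in\mathcal C'$,
\[
i'=\pi_{v,\sR}(i)\quad\text{satisfies}\quad c_{i'}\in\mathcal C''\ \text{ and }\ \pi_{u',\sL}(i')=\pi_{u,\sL}(i).
\]
For good $i$, rule R1 gives $\pi_{w,\sL}(i)=\pi_{w,\sR}(i)=:\pi_w(i)$ and $c_{\pi_w(i)}(1)=c_i(w)$. Together with R3 this gives
\begin{equation}\label{eq:fix}
\pi_w(i)=i\iff c_i(w)=c_i(1),\qquad w\in\mathcal W_0 .
\end{equation}
Rule R2 gives $\pi_{wg}(i)=\pi_w(\pi_g(i))$ whenever $i$ and $\pi_g(i)$ are good and $w,wg\in\mathcal W$.

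\textbf{The action.} For each generator $g$, extend $\pi_g$ from the good sites to a permutation of $[n]$. If $i$ and $\pi_{g^{-1}}(i)$ are good, then $\pi_g(\pi_{g^{-1}}(i))=i$, so $g^{-1}\cdot i=\pi_{g^{-1}}(i)$.

For a reduced word $w=g_t\cdots g_1\in\mathcal W$, follow the path $i_0=i$, $i_1=\pi_{g_1}(i_0)$, \dots, $i_t=\pi_{g_t}(i_{t-1})$. If all its sites are good, then $w\cdot i=i_t=\pi_w(i)$. By injectivity, at most $(t+1)2m\|A\|_*$ starting points lead to a site that is not good. So all but $K\|A\|_*$ points $i$ are good and satisfy $w\cdot i=\pi_w(i)$ for all $w\in\mathcal W$. By \eqref{eq:fix} and the definition of a color, these points pass.
\end{IEEEproof}

\section{}\label{app:round}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:round}]
By Fact~\ref{f:marton}, couple $V^n$ with independent uniform signs $\tilde B_b$, one for each bin, so that the expected Hamming distance between $B^n$ and $\tilde B$ is at most $\sqrt\kappa\,n$. We work in $L^2$ of this finite probability space. For a family $y=(y_{ip})$ in this space, define the operator $A(y)$ by \eqref{eq:A}, reading $y_{ip}y_{ip'}^\top$ as a rank-one operator. For families of vectors of norm at most one,
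\begin{equation}\label{eq:lip}
\|A(y)-A(y')\|_*\le K\sum_{i,p}\|y_{ip}-y'_{ip}\| .
\end{equation}

Take $y_{ip}=V_{ip}-\E V_{ip}$. The Gram matrix of this family is $\Sigma$. So $A(y)$ has squared Hilbert--Schmidt norm $\tr(\Delta\Sigma\Delta\Sigma)$ and rank at most $mn$, which gives $\|A(y)\|_*\le\sqrt{m\kappa}\,n$.

Form $y'$ by replacing each anchor vector $y_{i,(1,s)}$ with $\tilde B_{(i,s)}$. The squared norm of this change is the variance of $V_{i,(1,s)}-\tilde B_{(i,s)}$. These variances sum to at most $4\sqrt\kappa\,n$. By Cauchy--Schwarz and \eqref{eq:lip}, $\|A(y')\|_*\le K\kappa^{1/4}n$.

Let $\Pi$ be the projection onto the orthogonal complement of the span of the $\tilde B_b$, and put $d_{ip}=\|\Pi y'_{ip}\|$. The projection annihilates the anchor vectors, and $Q_c\succeq I$. Hence
\[
\sum_{i,p}d_{ip}^2\le\sum_i\sum_{p,p'}Q_{c_i}(p,p')\langle\Pi y'_{ip},\Pi y'_{ip'}\rangle=\tr\big(\Pi A(y')\big)\le K\kappa^{1/4}n .
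\]

If $p$ is not an anchor, then $V_{ip}$ is at distance $d_{ip}$ from an affine function of $\tilde B$. Since $V_{ip}$ takes values $\pm1$, the sign of that function (with either choice at zero) is also within $d_{ip}$ of the function. By Fact~\ref{f:fkn}, $V_{ip}$ is within $(2+K_0)d_{ip}$ of $\pm1$ or of some $\pm\tilde B_b$. Subtracting means does not increase distances. So $y'_{ip}$ is within $(2+K_0)d_{ip}$ of a vector $a_{ip}\in\{0\}\cup\{\pm\tilde B_b\}_b$. For anchors put $a_{ip}=y'_{ip}$.

Cauchy--Schwarz gives $\sum_{i,p}d_{ip}\le K\kappa^{1/8}n$, and \eqref{eq:lip} gives $\|A(a)\|_*\le K\kappa^{1/8}n$. The $\tilde B_b$ are orthonormal, so identifying $\tilde B_b$ with $e_b$ produces the required placement.
\end{IEEEproof}

\section{}\label{app:core}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:core}]
\textbf{Gaussian channels.} Let $\varepsilon\in(0,1)$ be a small rational number, and put $\delta=\lambda\varepsilon^3$. For $t\in[0,1]$ consider the channel from $(c,v)$ to
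\[
J_t=\big(\varepsilon[(1-t)Q_0+tQ_c]\big)^{1/2}v+N,
\]
where $N$ is standard Gaussian in $\mathbb R^{\mathcal P}$. For a fixed color, any two output distributions are within total variation distance $K\sqrt\varepsilon$. We require $K\sqrt\varepsilon\le\lambda/4$.

Fix $c^n$ and a distribution of $V^n$, and let $\varphi(t)=I(V^n;J_t^n)$. This function is continuous, and the Gaussian capacity bound gives $\varphi(t)\le K\varepsilon n$. Let $\Sigma_t$ be the conditional covariance of $V^n$ given $J_t^n$. Put $\theta=(1-\lambda)/2\in[\frac14,\frac12]$. Integrating Fact~\ref{f:hess} twice gives
\begin{align}
\psi&:=\varphi(\theta)-\theta\varphi(1)-(1-\theta)\varphi(0)\nonumber\\
&=\frac{\varepsilon^2\log e}{2}\int_0^1\min\{t,\theta\}\,(1-\max\{t,\theta\})\,\E\tr(\Delta\Sigma_t\Delta\Sigma_t)\,dt\ \ge0. \label{eq:psi}
\end{align}

The output $J_0$ depends on the input only through $B$. Let $\tilde P$ be its distribution for uniform $B$, and let $\iota_0$ be the corresponding value of $I(B;J_0)$. This is a computable number, and $\iota_0\le\lambda/2$ by Fact~\ref{f:contr}. By sign symmetry, $D(P_{J_0|B=b}\|\tilde P)=\iota_0$ for each $b$. Therefore $\varphi(0)=n\iota_0-D(P_{J_0^n}\|\tilde P^{\otimes n})$. Put $d=2n-H(B^n)$. The chain rule, convexity and Fact~\ref{f:contr} give
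\[
D(P_{J_0^n}\|\tilde P^{\otimes n})\le\sum_i\E\,D(P_{J_{0,i}|B^{i-1}}\|\tilde P)\le\frac\lambda4\sum_i\big(2-H(B_i|B^{i-1})\big)=\frac{\lambda d}4 .
\]
Consequently,
\begin{align}
\lambda H(B^n)+(1-\lambda)\varphi(1)-2\varphi(\theta)&=\lambda(2n-d)-(1+\lambda)\varphi(0)-2\psi\nonumber\\
&\le n\big[2\lambda-(1+\lambda)\iota_0\big]-\frac{\lambda d}2-2\psi. \label{eq:gauss}
\end{align}

\textbf{The halting case.} Take the placement of Lemma~\ref{lem:place}(a). Let $B^n$ be uniform on $\{\pm1\}^{2n}$, and set $V_{ip}=a_{ip}^\top B^n$. Since $A(a)=0$, we have $(v-v')^\top\Delta(v-v')=0$ for any two values $v,v'$ of $V^n$. The distances between the noiseless signal points thus do not depend on $t$. Hence $\varphi(t)=\varphi(0)=n\iota_0$ for all $t$.

\textbf{The non-halting case.} We claim that, for a suitable $\varepsilon$,
\begin{equation}\label{eq:gap}
\lambda d/2+2\psi\ge7\delta n .
\end{equation}
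Suppose not. Then $d\le14\varepsilon^3n$ and $\psi\le2\varepsilon^3n$. The weight in \eqref{eq:psi} has integral $\theta(1-\theta)/2\ge3/32$. So some $t$ satisfies $\E\tr(\Delta\Sigma_t\Delta\Sigma_t)\le K\varepsilon n$. For the same $t$,
\[
2n-H(B^n|J_t^n)\le d+\varphi(t)\le K\varepsilon n .
\]
Both left sides are averages of nonnegative functions of $J_t^n$. Adding them, we find a value of $J_t^n$ for which the conditional distribution of $V^n$ satisfies the hypotheses of Lemma~\ref{lem:round} with $\kappa=K\varepsilon$. By Lemma~\ref{lem:place}(b), some action on $[n]$ then has at most $K\varepsilon^{1/8}n$ failing points. Choose $\varepsilon$ so that $\kappa\le1$ and $K\varepsilon^{1/8}<\rho$. This contradicts Fact~\ref{f:test} and proves \eqref{eq:gap}. The choice of $\varepsilon$ is computable and is made without knowing whether the machine halts.

\textbf{Rational channels.} Choose a rational $\xi\in(0,\lambda/4]$ with $h_2(\xi)+m\xi\le\delta/4$, where $h_2$ is the binary entropy function. Fix $t\in\{1,\theta\}$. Using lower Riemann sums, compute a finite family of disjoint cubes in $\mathbb R^{\mathcal P}$ and, for each input, nonnegative rational weights on the cubes with two properties. The weights sum to $1-\xi$, and each is at most the volume of its cube times the infimum of the output density on that cube. Dividing the weights by $1-\xi$ defines a rational channel whose output $\hat J_t$ is a cube.

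The output $J_t$ can now be generated using a flag that is independent of the input. With probability $1-\xi$, output a uniform point of $\hat J_t$. Otherwise, sample from the normalized remainder of the density. Let $I_0$ be the information about $V^n$ in the outputs of the first kind, given the flags. Revealing the flags raises $I(V^n;J_t^n)$ by at most $nh_2(\xi)$, and cannot lower it. The resulting information and $I(V^n;\hat J_t^n)$ both lie in $[I_0,I_0+nm\xi]$. Hence, for all $n$, $c^n$ and distributions of $V^n$,
\[
|I(V^n;\hat J_t^n)-\varphi(t)|\le n\delta/4 .
\]
For a fixed color, the output distributions of $\hat J_t$ are within total variation distance $\lambda/4+2\xi\le\lambda$.

Set $F=\hat J_1$ and $G=\hat J_\theta$, and choose a rational $\iota\in[0,\lambda]$ within $\delta/4$ of $\iota_0$. Part (a) follows. In the non-halting case these approximations cost less than $2\delta n$ in \eqref{eq:gauss}, so \eqref{eq:gap} gives $\Phi\le n\Phi_0$.

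\textbf{Removing sites of small entropy.} Let $\mathcal I=\{i:2\lambda H(V_i)>\Phi_0\}$. Memorylessness and Fact~\ref{f:contr} give
\begin{align*}
H(B^n)&\le H(B_{\mathcal I})+\textstyle\sum_{i\notin\mathcal I}H(V_i),\\
I(V^n;F^n)&\le I(V_{\mathcal I};F_{\mathcal I})+\lambda\textstyle\sum_{i\notin\mathcal I}H(V_i),\\
I(V^n;G^n)&\ge I(V_{\mathcal I};G_{\mathcal I}).
\end{align*}
Applying the bound just proved to $V_{\mathcal I}$ yields $\Phi\le|\mathcal I|\Phi_0+2\lambda\sum_{i\notin\mathcal I}H(V_i)$. This is \eqref{eq:core}.
\end{IEEEproof}

\section{}\label{app:mask}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:mask}]
\textbf{A projection inequality.} We first show that every random $T\in\mathbb F_q^2$ independent of $\ell$ satisfies
\begin{equation}\label{eq:proj}
\sigma:=2H(\ell(T)|\ell)-H(T)\ge q^{-29}\min\{H(T),\,4m-H(T)\}.
\end{equation}
Any two of the functionals determine $T$. So $\sigma$ is the average of $I(\ell(T);\ell'(T))$ over the $q(q+1)/2$ pairs of distinct functionals.

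For $z\in\mathbb F_q^2$ put $\hat P(z)=\E(-1)^{\mathrm{Tr}(z\cdot T)}$, where $\mathrm{Tr}$ is the trace to $\mathbb F_2$. If $z,z'$ are linearly independent over $\mathbb F_q$, their characters are functions of two distinct functionals of $T$. Pinsker's inequality then gives
\[
|\hat P(z+z')-\hat P(z)\hat P(z')|\le\sqrt{q(q+1)\sigma}\le\zeta:=2q\sqrt\sigma .
\]
Let $\mu=|\hat P(z)|$ be the maximum over $z\ne0$. For any $z'$ linearly independent of this $z$, apply the last bound to the pair $z',z+z'$, whose sum is $z$. We obtain
\begin{equation}\label{eq:mu}
\mu\le\mu|\hat P(z')|+\zeta .
\end{equation}

If $\mu\le\frac12$, then \eqref{eq:mu} gives $\mu\le2\zeta$. By Jensen's inequality and Parseval's identity,
\[
4m-H(T)\le\log\Big(1+\sum_{z'\ne0}\hat P(z')^2\Big)\le24q^4\sigma,
\]
which implies \eqref{eq:proj}.

If $\mu>\frac12$, then $|\hat P(z')|\ge1-2\zeta$ for all $z'$ linearly independent of $z$. These vectors include an $\mathbb F_2$-basis, which has $4m$ elements. The corresponding characters determine $T$, and each differs from its likelier value with probability at most $\zeta$. So for some point $t_0$,
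\[
\tau:=\Pr\{T\ne t_0\}\le4m\zeta\le q^2\sqrt\sigma .
\]
If $\tau>q^{-12}$, then $\sigma>q^{-28}$, and \eqref{eq:proj} holds because its minimum is at most $2m\le q$. The case $\tau=0$ is trivial. If $0<\tau\le q^{-12}$, then
\[
H(T)\le\tau\log(eq^2/\tau)\le\tfrac54\,\tau\log(1/\tau).
\]
Each point other than $t_0$ is separated from $t_0$ by $q$ of the $q+1$ functionals. Each value of $\ell(T)$ other than $\ell(t_0)$ has probability at most $\tau$. Hence
\[
H(\ell(T)|\ell)\ge\frac q{q+1}\,\tau\log(1/\tau)\ge\frac{16}{25}H(T),
\]
and $\sigma\ge H(T)/4$. This proves \eqref{eq:proj}.

\textbf{The first three claims.} Now let $T=U+SV$. Put $h_0=H(U)$, $h_1=H(U+V)$ and $h'=H(\ell(T)|S,\ell)$. Then $h=(h_0+h_1)/2\ge H(V)/2$, and
\[
I(V,U;O)=(1-\alpha)h',\qquad H(T|O)=h-(1-\alpha)h'.
\]
The channel from $T$ to $(\ell,\ell(T))$ satisfies the hypothesis of Fact~\ref{f:contr} with $\eta=q/(q+1)$. So $h'\le qh/(q+1)$, and $H(T|O)\ge h/(q+1)$.

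\textbf{The cost inequality.} We have $|h_0-h_1|\le H(V)\le m$. If $h_0$ and $h_1$ are on the same side of $2m$, the average of $\min\{h_s,4m-h_s\}$ over $s\in\{0,1\}$ equals $\min\{h,4m-h\}$. Otherwise both minima are at least $m$, which is at least half of $\min\{h,4m-h\}$. Applying \eqref{eq:proj} for each value of $S$ therefore gives
\[
2h'-h\ge\tfrac12q^{-29}\min\{h,4m-h\}\ge6\lambda\min\{h,4m-h\}.
\]
The left side of \eqref{eq:mask} equals
\[
\Gamma=(2h'-h)-\gamma h'+\lambda\beta h,\qquad\text{where }\ \gamma=2\alpha+\lambda\beta(1-\alpha)\in[0,\lambda].
\]
If $h\le2m$, we use $h'\le h$ to get
\[
\Gamma\ge5\lambda h\ge2\lambda H(V)+\lambda h.
\]
If $h>2m$, we use $h'\le2m$ and \eqref{eq:ab} to get
\begin{align*}
\Gamma&\ge6\lambda(4m-h)-2m\gamma+\lambda\beta h\ \ge\ 4m\lambda\beta-2m\gamma\\
&=2m\lambda(1+\alpha)\beta-4m\alpha=\lambda(2-\iota+\delta)-\iota-4\delta\ \ge\ \Phi_0+\delta .
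\end{align*}
Since $\delta\le\lambda$ and $h\le4m$, both cases give \eqref{eq:mask}.
\end{IEEEproof}

\section{}\label{app:main}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
The algorithm outputs the rational channel \eqref{eq:chan} and $R=2m+\iota/2-3\delta/4>1$.

\textbf{Channel order.} All three outputs contain $(C,O)$. For any input distribution, Fact~\ref{f:contr} and Lemma~\ref{lem:mask}, applied given $C$, yield
\[
I(X;Y_k)-I(X;Z)\ge(1-\beta)H(T|C,O)-\lambda H(V|C)\ge\Big(\frac{3}{4(q+1)}-2\lambda\Big)H(T|S,C).
\]
The coefficient is positive. So both receivers are more capable than the eavesdropper, and the difference is positive for the uniform input.

\textbf{Achievability when the machine halts.} Take $n$, $c^n$ and $V^n$ from Lemma~\ref{lem:core}(a). Set $C^n=c^n$, and let $U^n$ be uniform and independent of $V^n$. Then $T^n$ is uniform, and $(T^n,O^n)$ is independent of $V^n$. Using \eqref{eq:ab},
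\begin{align*}
\tfrac1nI(X^n;Y_1^n)&=2m(1-\alpha)+2m(1+\alpha)(1-\beta)+2=4m+\iota-\delta>2R,\\
\tfrac1nI(X^n;Y_2^n)&\ge4m+\iota-\delta>2R,\\
\tfrac1nI(X^n;Z^n)&\le2m(1-\alpha)+\iota+\delta=2m+\iota/2-\delta<R .
\end{align*}
Apply Lemma~\ref{lem:op}(b), with $W$ constant, to the channel consisting of $n$ uses. For lengths not divisible by $n$, pad the codewords with a fixed symbol. This achieves $(R,R)$ with strong secrecy.

\textbf{Converse when the machine does not halt.} Let $n$ and the distribution of $X^n$ be arbitrary. Put $\Omega=(C^n,O^n)$ and $W_i=(C^n,O^{i-1})$. The chain rule gives
\begin{align}
I(X^n;\Omega)&=H(C^n)+\textstyle\sum_iI(V_i,U_i;O_i|W_i),\label{eq:c0}\\
I(X^n;Y_1^n)&\le I(X^n;\Omega)+H(B^n|\Omega)+(1-\beta)\textstyle\sum_iH(T_i|O_i,W_i),\label{eq:c1}\\
I(X^n;Y_2^n)&\le I(X^n;\Omega)+I(V^n;F^n|\Omega)+\textstyle\sum_iH(T_i|O_i,W_i),\label{eq:c2}\\
I(X^n;Z^n)&=I(X^n;\Omega)+I(V^n;G^n|\Omega).\label{eq:c3}
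\end{align}

Given a value of $\Omega$, the colors are fixed, and $F^n,G^n$ are still the outputs of the memoryless channels of Lemma~\ref{lem:core}. So \eqref{eq:core} applies to each conditional distribution of $V^n$. The function $\Psi(P)=\min\{\Phi_0,2\lambda H(P)\}$ is concave, and $W_i$ is a function of $\Omega$. Hence
\begin{equation}\label{eq:c4}
\lambda H(B^n|\Omega)+(1-\lambda)I(V^n;F^n|\Omega)-2I(V^n;G^n|\Omega)\le\sum_i\E\,\Psi(P_{V_i|\Omega})\le\sum_i\E\,\Psi(P_{V_i|W_i}).
\end{equation}
The channel's random choices at time $i$ are independent of $(X_i,W_i)$. So Lemma~\ref{lem:mask} applies given each value of $W_i$. With $\bar h_i=H(T_i|S_i,W_i)$, it gives
\begin{equation}\label{eq:c5}
I(V_i,U_i;O_i|W_i)-(1-\lambda\beta)H(T_i|O_i,W_i)\ge\E\,\Psi(P_{V_i|W_i})+\frac{\delta}{4m}\bar h_i .
\end{equation}
When we combine \eqref{eq:c0}--\eqref{eq:c5}, the terms in $\Psi$ cancel and we obtain
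\[
\lambda I(X^n;Y_1^n)+(1-\lambda)I(X^n;Y_2^n)-2I(X^n;Z^n)\le-H(C^n)-\frac\delta{4m}\sum_i\bar h_i .
\]

Both $H(B^n|\Omega)$ and $I(V^n;F^n|\Omega)$ are at most $\sum_iH(V_i|W_i)\le2\sum_i\bar h_i$. Also $I(V_i,U_i;O_i|W_i)+H(T_i|O_i,W_i)=\bar h_i$. Thus \eqref{eq:c0}--\eqref{eq:c2} give $I(X^n;Y_k^n)\le H(C^n)+3\sum_i\bar h_i$ for both $k$. We conclude that, for every $n$ and every distribution of $X^n$,
\begin{equation}\label{eq:final}
\lambda I(X^n;Y_1^n)+(1-\lambda)I(X^n;Y_2^n)+\frac{\delta}{12m}\max_kI(X^n;Y_k^n)\le2I(X^n;Z^n).
\end{equation}

Now take codes achieving $(R_1,R_2)$. By \eqref{eq:op}, $I(X^n;Y_k^n)\ge2I(X^n;Z^n)-o(n)$ for both $k$. Then \eqref{eq:final} forces $\max_kI(X^n;Y_k^n)=o(n)$, and \eqref{eq:op} gives $R_1=R_2=0$.

An algorithm that decided whether coding alone ensures individual secrecy would distinguish the two cases, and so would solve the halting problem.
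\end{IEEEproof}

\end{document}
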